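# Sharp Bounds on the Advantage of General Sensors in Conjunctive Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is observable if its initial state can be recovered from a time series of sensor readings. For conjunctive Boolean networks (CBNs), Weiss and Margaliot minimized the number of sensors when each sensor reads one node. We ask how much can be saved when a sensor may measure any fixed Boolean function of the state.

We give an exact formula for the minimal number of such sensors, show that computing it is #P-hard, and prove that the saving is at most a factor of $5/2$. The factor is $3/2$ for strongly connected CBNs, and $2$ for monotone sensors on CBNs in which every node has an input. All three constants are sharp. For large Erdős–Rényi CBNs with the best edge probability, general sensors reduce the number of sensors per node from $e^{-1/e}\approx0.692$ to a value between $0.64$ and $0.66$.

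## I. Introduction

The state of a large network is usually inferred from a limited number of measurements repeated over time. A designer must decide both where to place the sensors and what kind to use. A sensor that combines several variables, such as a reporter gene with several regulators, is harder to build than one that reads a single variable. It is therefore useful to know how many sensors this effort can save.

Let $S:=\{0,1\}$. A Boolean network (BN) with $n\ge1$ state-variables and $m$ sensors is a system

$$X(t+1)=F(X(t)),\qquad Y(t)=h(X(t)),$$

where $F:S^n\to S^n$ and $h:S^n\to S^m$. It is *observable* if distinct initial states produce distinct output sequences. The *sensors* are the coordinates of $h$, and they do not vary with time. A *node sensor* has the form $h_j(x)=x_v$.

The BN is *conjunctive* (a CBN) if

$$F_v(x)=\prod_{u\in N(v)}x_u,\qquad v=1,\dots,n,$$

where $N(v)$ is the set of in-neighbors of $v$ in a digraph $G$, the *dependency graph*. An empty product equals one. The CBN is *source-free* if no $N(v)$ is empty.

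Weiss and Margaliot [1] gave an $O(n^2)$ algorithm for placing a minimal number of node sensors in a CBN. Their simulations indicate that a random CBN needs sensors on about 69% of its nodes, even at the best edge probability. They also reduced AND sensors to node sensors. Other kinds of sensors lead to the following question.

**Problem 1.** What is the minimal number of arbitrary sensors that make a given CBN observable? By what factor can sensors of a prescribed kind improve on node sensors?

**Example 1.** Consider the CBN with update map

$$g(x_1,x_2,x_3):=(x_2x_3,\;x_1x_3,\;x_1x_2).\tag{1}$$

The states $000,100,010,001$ all move to $000$, so three node sensors are needed. However, the two sensors $x_1\vee x_2$ and $x_2\vee x_3$ give these states the distinct readings $00,10,11,01$. Example 3 below shows that they make the CBN observable.

Node sensors for more general BNs are studied in [2]–[4]. In particular, Sun, Ching and Akutsu [4, Props. 4 and 8] observed that $2^m$ must be at least the number of preimages of any state, and at least the number of fixed points. For arbitrary outputs, Fornasini and Valcher [5] characterized observability, and Bi et al. [6] constructed observable outputs. Both work with the $2^n$-vertex state transition graph. Jarrah, Laubenbacher and Veliz-Cuba [7] counted the fixed points of a CBN and bounded its numbers of periodic orbits. We know of no earlier bound on the advantage of general sensors over node sensors in CBNs.

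Write $m_{\rm node}$, $m_{\rm mon}$ and $m_{\rm all}$ for the minimal numbers of node, monotone (nondecreasing) and arbitrary sensors, respectively. Our contributions are:

1. an exact formula for $m_{\rm all}$, showing that for CBNs the larger of the two bounds in [4] is always attained;
2. the sharp inequalities $m_{\rm node}\le\frac52m_{\rm all}$ for all CBNs, $m_{\rm node}\le2m_{\rm mon}$ for source-free CBNs, and $m_{\rm node}\le\frac32m_{\rm all}$ for strongly connected CBNs;
3. a proof that computing $m_{\rm all}$ is #P-hard; and
4. the limits of $m_{\rm node}/n$ and $m_{\rm all}/n$ for random CBNs of any fixed mean degree.

Section II collects notation and tools. Section III solves Problem 1, and Section IV treats random CBNs. Section V examines two changes to the model, and Section VI concludes. The numerical bounds are verified in the Appendix.

## II. Preliminaries

We write $[i,j]:=\{i,\dots,j\}$, take $\log$ to base two, and identify a state with the set of nodes at which it equals one. A *fiber* is a nonempty set of the form $F^{-1}(y)$.

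If $N(v)=\{u\}$, then $u\to v$ is a *copy arc*; the case $u=v$ is allowed. Let $K$ be the set of nodes with no outgoing copy arc, and let $k:=|K|$. A *closed ring* is a cycle of copy arcs from which no copy arc leaves. Let $c$ be the number of closed rings. They are disjoint from each other and from $K$.

A state is *independent* if it contains no nonempty set $N(v)$. The independent states are subsets of $K$, and they form the fiber containing the zero state. Define

$$Z:=\text{number of independent states},\qquad \Phi:=\text{number of fixed points of }F.$$

The all-ones state is fixed, so $\Phi\ge1$.

We use three published inequalities.

**(T1)** (Ruozzi [9, Thm. 4.1].) Let $\mathcal P$ be a set of ordered pairs of distinct elements of $[1,r]$. Let $\Omega$ be the number of $y\in S^r$ with $y_j\le y_i$ for all $(i,j)\in\mathcal P$. For any integers $L_{ij}$ and $\ell\ge1$, at most $\Omega^\ell$ binary arrays $(y_i(t))_{i\in[1,r],\,t\in\mathbb Z_\ell}$ satisfy

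$$y_j(t+L_{ij})\le y_i(t)\qquad\text{for all }(i,j)\in\mathcal P,\ t\in\mathbb Z_\ell .$$

This is Ruozzi's bound on the partition function of an $\ell$-cover, applied to the log-supermodular factors $\mathbf 1[y_j\le y_i]$.

**(T2)** (Sah, Sawhney, Stoner and Zhao [10, Thm. 1.4].) A simple graph with degrees $d_v$ has at least $\prod_v(d_v+2)^{1/(d_v+1)}$ independent sets.

**(T3)** (Harris and Janson inequalities [11, Thm. 8.1.1].) Let $A_1,A_2,\dots$ be finitely many nonempty subsets of a finite set. Let $\theta$ be the probability that a uniformly random subset contains none of them, and put $w_j:=-\log(1-2^{-j})$. Then

$$\log\theta\ge-\sum_iw_{|A_i|}.$$

If every $|A_i|\ge2$, then also

$$\log\theta\le-\sum_iw_{|A_i|}+\frac{2\Delta}{3\ln2},$$

where $\Delta$ is the sum of $2^{-|A_i\cup A_j|}$ over ordered pairs $i\ne j$ with $A_i\cap A_j\neq\emptyset$.

## III. Main Results

We start with two elementary facts. The first is the criterion of [5], and holds for outputs in any finite alphabet.

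**Fact 1.** A BN is observable iff $h$ is injective on every fiber and distinct periodic states produce distinct output sequences.

*Proof of Fact 1.* States in one fiber can be distinguished only at time zero, so both conditions are necessary. Suppose that the first holds and that $x\ne x'$ are indistinguishable. Then $F(x)$ and $F(x')$ are distinct and indistinguishable. Iterating gives two distinct indistinguishable periodic states. ∎

**Fact 2.** The largest fiber of a CBN has $Z$ elements.

*Proof of Fact 2.* Fix $y$ and let $B:=\bigcup_{v\in y}N(v)$. Every $x\in F^{-1}(y)$ contains $B$, so $x\mapsto x\setminus B$ is injective on this fiber. If $N(v)\subseteq x\setminus B$, then $v\in y$, so $N(v)\subseteq B$ and hence $N(v)=\emptyset$. Thus $x\setminus B$ is independent. ∎

Observability of a CBN therefore requires at least $\max\{Z,\Phi\}$ output values. For general BNs, counting fibers and fixed points is far from sufficient.

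**Example 2.** Let $F$ negate every coordinate. Its fibers are singletons and it has no fixed points. Yet every output sequence repeats after two steps, so observability requires $m\ge n/2$. □

### A. Exact Number of General Sensors

In a CBN, longer periodic orbits never require additional output values.

**Theorem 1.** A CBN is observable with some output map into a $q$-letter alphabet iff $q\ge\max\{Z,\Phi\}$. Consequently,

$$m_{\rm all}=\big\lceil\log\max\{Z,\Phi\}\big\rceil .$$

As in Krieger's embedding theorem [8], we compare numbers of periodic orbits with those of a full shift. This takes two auxiliary results. Let $\Phi_\ell$ be the number of solutions of $F^\ell(x)=x$.

**Proposition 1.** Every CBN satisfies $\Phi_\ell\le\Phi^\ell$ for all $\ell\ge1$.

*Proof of Prop. 1.* Let $C_1,\dots,C_r$ be the strong components of $G$ that contain a cycle, and choose $u_i\in C_i$. Let $x(t)$, $t\in\mathbb Z$, be a trajectory with $x(t+\ell)=x(t)$. A walk of length $L$ from $u$ to $v$ implies

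$$x_v(t+L)\le x_u(t).\tag{2}$$

We claim that

$$x_v(t)=\prod_{(i,L)}x_{u_i}(t-L),\tag{3}$$

where the product is over all $(i,L)$ such that there is a walk of length $L\ge0$ from $u_i$ to $v$.

The inequality "$\le$" follows from (2). Suppose that $x_v(t)=0$. A node with value zero has an in-neighbor that had value zero one step earlier. Tracing zeros backwards, we reach a node $w$ in some $C_i$ with $x_w(t-s)=0$ and a walk of length $s$ from $w$ to $v$.

Choose a walk of length $a$ from $w$ to $u_i$, and one of length $b$ back. There is then a walk from $u_i$ to $w$ of length $L':=b+(\ell-1)(a+b)$, and $L'\equiv-a\pmod\ell$. Hence

$$x_{u_i}(t-s-L')=x_{u_i}(t-s+a)\le x_w(t-s)=0 .$$

This proves (3). In particular, the array $y_i(t):=x_{u_i}(t)$ determines the trajectory.

Let $\mathcal P$ consist of the pairs $(i,j)$, $i\ne j$, for which there is a walk from $u_i$ to $u_j$. Let $L_{ij}$ be the length of one such walk. By (2) and (T1), $\Phi_\ell\le\Omega^\ell$.

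It remains to check that $\Omega\le\Phi$ (cf. [7]). Given a vector $y$ counted by $\Omega$, define

$$x_v:=\prod_{i\in I(v)}y_i,$$

where $I(v)$ is the set of $i$ such that $v$ lies in, or is reachable from, $C_i$. Since $I(v)=\bigcup_{u\in N(v)}I(u)$, the state $x$ is fixed. Also $x_{u_i}=y_i$, so the map $y\mapsto x$ is injective. ∎

A word is *primitive* if it is not a repetition of a shorter word.

**Proposition 2.** The number of states of a CBN with least period $\ell$ is at most the number of primitive words of length $\ell$ over $\Phi$ letters.

*Proof of Prop. 2.* Put $D_d:=\Phi^d-\Phi_d\ge0$. By Möbius inversion, the number of words minus the number of states equals $\sum_{d\mid\ell}\mu(\ell/d)D_d$. If $\Phi=1$, every $D_d$ is zero, so assume $\Phi\ge2$.

The map $F^d$ is itself a CBN. For $d\mid\ell$, Prop. 1 applied to $F^d$ and then to $F$ gives

$$\Phi_\ell\le\Phi_d^{\ell/d}\le\Phi_d\,\Phi^{\ell-d}.$$

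Thus $D_\ell\ge\Phi^{\ell-d}D_d$, and

$$\sum_{d\mid\ell}\mu(\ell/d)D_d\ge D_\ell\Big(1-\sum_{d=1}^{\ell-1}\Phi^{-(\ell-d)}\Big)\ge0 .\qquad∎$$

*Proof of Thm. 1.* Necessity follows from Fact 1. Suppose that $q\ge\max\{Z,\Phi\}$.

Primitive words of length $\ell$ fall into rotation classes of size $\ell$. By Prop. 2, we can assign a different class to each orbit of length $\ell$. Define $h$ on the orbit by writing a word of its class around it. Distinct periodic states now produce distinct output sequences.

The map $F$ permutes the periodic states, so each fiber contains at most one of them. By Fact 2, each fiber has at most $q$ elements. We can therefore extend $h$ injectively on every fiber, and Fact 1 gives observability. ∎

### B. Advantage over Node Sensors

We now answer the second part of Problem 1.

**Theorem 2.**

(a) Every CBN satisfies $m_{\rm node}\le\frac52m_{\rm all}$.

(b) Every source-free CBN satisfies $m_{\rm node}\le2m_{\rm mon}$.

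(c) Every CBN that is strongly connected, or has no closed ring, satisfies $m_{\rm node}\le\frac32m_{\rm all}$.

None of the constants can be lowered, even for source-free CBNs with in-degrees at most two.

The next result restates the solution in [1], keeping track of sources.

**Proposition 3.** Every CBN satisfies $k\le m_{\rm node}\le k+c$. If it is source-free, then $m_{\rm node}=k+c$, and allowing AND sensors does not lower this number.

*Proof of Prop. 3.* Each node has at most one incoming copy arc. Hence the terminal strong components of the digraph of copy arcs are exactly the nodes of $K$ and the closed rings. Measure one node in each. Every initial value travels along copy arcs to a measured node, so $m_{\rm node}\le k+c$.

For $v\in K$ we have $F(\{v\})=F(\emptyset)$, so $v$ needs a node sensor. In a source-free CBN the zero state is fixed, and a single one placed on a closed ring simply circulates there. Thus each closed ring also needs a node sensor. An AND of two or more variables vanishes on all the states used in this argument, so it cannot replace any of these sensors. ∎

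**Remark 1.** The criterion in [1] needs the source-free assumption, which is explicit in [7]. If $N(1)=\{1\}$, $N(2)=\emptyset$ and $N(3)=\{1,2\}$, then $k+c=3$. However, $X_3(2)=X_1(0)$, so measuring nodes 2 and 3 suffices.

Let $M:=\{v:|N(v)|\ge2\}$ and $\mathcal E:=\{v\in M:N(v)\subseteq K\}$. The independent states are the subsets of $K$ that contain no $N(v)$ with $v\in\mathcal E$. There cannot be more of these constraints than there are nodes in $K$.

**Proposition 4.** Every CBN satisfies $|M|\le k$, $\log Z\ge2k/3$, and

$$\log Z\ \ge\ k-\sum_{v\in\mathcal E}w_{|N(v)|}\ \ge\ k-|\mathcal E|/2 .\tag{4}$$

*Proof of Prop. 4.* Each of the $n-k$ nodes outside $K$ has an outgoing copy arc. The heads of these arcs are distinct and have in-degree one, so $|M|\le k$. Inequality (4) follows from (T3), since $w_j\le\log(4/3)<1/2$ for $j\ge2$.

For every $v\in\mathcal E$, choose two elements of $N(v)$ and join them. This gives a simple graph on $K$ with at most $k$ edges, whose independent sets are independent states. For all integers $d\ge0$,

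$$\frac{\log(d+2)}{d+1}\ge\frac23-\frac{d-2}{10}.$$

For $d\le4$ this is checked directly. For $5\le d\le8$ the left side is at least $(\log10)/9>11/30$, and for $d\ge9$ the right side is negative. The degrees sum to at most $2k$, so (T2) gives $\log Z\ge2k/3$. ∎

*Proof of Thm. 2.* (a) No arc enters a closed ring from outside. Assign a constant value to each closed ring, and set all other nodes to one. The resulting state satisfies $F(x)\le x$. As $F$ is monotone, the trajectory decreases to a fixed point with the same ring values. Hence $\Phi\ge2^c$. By Props. 3 and 4,

$$m_{\rm node}\le k+c\le\tfrac32\log Z+\log\Phi\le\tfrac52m_{\rm all}.\tag{5}$$

(b) Let $h:S^n\to S^m$ be monotone and make the CBN observable. Let $s$ be the number of nodes in $M$ that have an in-neighbor on a closed ring. These nodes are not in $\mathcal E$, so $|\mathcal E|\le k-s$. By (4),

$$\log Z\ge(k+s)/2 .$$

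For each of these $s$ nodes, *block* one closed ring that contains one of its in-neighbors. The number $f$ of unblocked closed rings satisfies $f\ge\max\{0,c-s\}\ge(c-s)/2$.

If $R$ is a union of unblocked closed rings and $x$ is independent, then

$$F(R\cup x)=R.\tag{6}$$

To see this, first take $v\in M$. Either $N(v)$ meets a blocked ring, or it avoids all closed rings and is not contained in $x$. In both cases $v$ becomes zero. Every other node has $N(v)=\{u\}$ with $u\notin K$. It becomes one iff $u\in R$, which holds iff $v\in R$.

Adding the unblocked rings one at a time gives a chain $R_0\subset\dots\subset R_f$, whose members are fixed points by (6). Their outputs are distinct and increasing, so $h(R_f)$ has at least $f$ ones. By (6), the $Z$ states $R_f\cup x$ lie in one fiber. Their outputs are therefore distinct, and all are at least $h(R_f)$. Thus $2^{m-f}\ge Z$, and

$$m\ge f+\log Z\ge\frac{c-s}2+\frac{k+s}2=\frac{m_{\rm node}}2 .$$

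(c) If $c=0$, then $m_{\rm node}=k\le\frac32\log Z\le\frac32m_{\rm all}$. If $G$ is strongly connected and contains a closed ring, then $G$ is that ring and $m_{\rm node}=m_{\rm all}=1$.

The next three examples prove sharpness. ∎

**Example 3.** Take $T$ layers $\xi^i\in S^3$, $i\in\mathbb Z_T$, with

$$\xi^{i+1}(t+1)=g(\xi^i(t)),$$

where $g$ is given by (1). This CBN is strongly connected and has no copy arcs, so $m_{\rm node}=3T$.

Use the $2T$ sensors $\xi^i_1\vee\xi^i_2$ and $\xi^i_2\vee\xi^i_3$. The only fiber of $g$ that is not a singleton is $\{000,100,010,001\}$, and the two sensors of a layer separate it. In a periodic state every layer is $000$ or $111$, and the sensors separate these as well. By Fact 1 the CBN is observable, so the factor $3/2$ is attained. □

**Example 4.** Add to Example 3 another $2T$ nodes $z_i,z_i'$, each copying itself. Now $m_{\rm node}=5T$. Use the $2T+1$ sensors

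$$\xi^i_1\oplus\xi^i_2\oplus z_i,\qquad \xi^i_2\oplus\xi^i_3\oplus z_i'\qquad(i\in\mathbb Z_T),\qquad \xi^0_1 .$$

Within a fiber, all $z_i,z_i'$ are known. The sensors then give two parities of each layer, and these separate $000,100,010,001$.

In a periodic state, both parities of every layer vanish, so the same sensors give $z_i,z_i'$. The last sensor reads the layers as they rotate. The CBN is therefore observable, and $5T/(2T+1)\to5/2$. □

**Example 5.** For $i\in\mathbb Z_T$, let

$$x_{i+1}(t+1)=x_i(t)z_i(t),\qquad z_i(t+1)=z_i(t).$$

Here $k=c=T$, so $m_{\rm node}=2T$. Use the $T$ sensors $x_i\vee z_i$ and the sensor $x_0$.

The successor of a state determines $z$ and every $x_i$ with $z_i=1$. The sensors give the remaining $x_i$, so they separate each fiber.

In a periodic state, either $z$ is all ones and $x$ rotates, or $x=0$. In both cases the OR sensors give $z$, and the readings of $x_0$ give $x$. The CBN is therefore observable, and $2T/(T+1)\to2$. □

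These results cover every choice of gates. For a set $\mathcal B$ of Boolean gates, let $m_{\mathcal B}$ be the minimal number of sensors when each is a circuit over $\mathcal B$ and the constants. A bare wire counts as a circuit.

**Corollary 1.** The supremum of $m_{\rm node}/m_{\mathcal B}$ over source-free CBNs is:

- $1$, if all gates are conjunctions or constants, or if all gates depend on at most one input;
- $2$, if the first case fails and all gates are monotone;
- $5/2$, otherwise.

*Proof of Corollary 1.* By Post's classification [12], there are seven composition-closed classes containing the projections and both constants. With the constants included in each, they are the projections, the literals, the conjunctions, the disjunctions, the monotone functions, the affine functions, and all functions. Prop. 3 gives the value $1$ for the first three. Thm. 2(b) and Example 5 give $2$ for the next two. Thm. 2(a) and Example 4 give $5/2$ for the last two. ∎

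#### Complexity Analysis

The number $k+c$ can be computed in $O(n^2)$ time, and by (5) it approximates $m_{\rm all}$ within a factor of $5/2$. Exact computation is much harder.

**Theorem 3.** Computing $m_{\rm all}$ from the dependency graph of a CBN is #P-hard under polynomial-time Turing reductions.

*Proof of Thm. 3.* Let $H$ be a hypergraph with nonempty edges $A_1,\dots,A_E$, where $E\ge1$. Let $i(H)$ count the vertex sets that contain no edge. Form a CBN with one node for each vertex and one for each edge. The node of $A_j$ has in-neighbor set $A_j$, and every vertex node has in-neighbor set $A_1$.

Then $Z=2^Ei(H)$. In a fixed point the vertex nodes are all equal and determine the rest, so $\Phi\le2\le Z$. By Thm. 1,

$$m_{\rm all}=E+\lceil\log i(H)\rceil .$$

Computing $i(\Gamma)$ for a graph $\Gamma$ is #P-hard [13]. Let $\Gamma$ have $\nu$ vertices. For $a\in[1,4^\nu]$, let $A$ be the set of positions of the ones in the $(2\nu+1)$-bit expansion of $a$. Define a hypergraph $H_a$ on the bit positions. Its edges are $A$ and, for each $j\notin A$, the set $\{j\}\cup\{l\in A:l>j\}$.

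A bit string contains an edge iff its value is at least $a$, so $i(H_a)=a$. Applying the construction to the disjoint union of $\Gamma$ and $H_a$ therefore decides whether $a\,i(\Gamma)\le4^\nu$. Binary search finds $\lfloor4^\nu/i(\Gamma)\rfloor$. This determines $i(\Gamma)$, because $j\mapsto\lfloor4^\nu/j\rfloor$ is injective on $[1,2^\nu]$. ∎

## IV. General Sensors in Random CBNs

Let each of the $n^2$ possible arcs be present independently with probability $p=p(n)$. Sources are allowed. Put

$$\alpha(\gamma):=\exp(-\gamma e^{-\gamma}).$$

For $\gamma\ge0$ and $\tau\in[0,1]$, consider the distributional equation

$$P\overset{d}{=}\frac{R}{1+R},\qquad R=\prod_{i=1}^{D}\Big(1-\prod_{l=1}^{J_i}P_{il}\Big).\tag{7}$$

Here $D$ is Poisson with mean $\gamma e^{-\gamma(1-\tau)}$, the $J_i$ are Poisson with mean $\gamma\tau$, the $P_{il}$ are copies of $P$, and all these variables are independent. We show below that (7) has a solution $P_{\gamma,\tau}$ with values in $[0,1/2]$, unique in law. Define

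$$\sigma(\gamma):=\int_0^1\mathbb E\big[-\log(1-P_{\gamma,\tau})\big]\,d\tau .$$

**Theorem 4.**

(a) If $np\to\gamma\in[0,\infty)$, then $m_{\rm node}/n\to\alpha(\gamma)$ and $m_{\rm all}/n\to\sigma(\gamma)$ in probability.

(b) For every sequence $p(n)$, we have $\Pr(m_{\rm all}\ge0.64n)\to1$. On the other hand, $\sigma(1.2)<0.66$.

(c) For all $\gamma>1$ sufficiently close to $1$, we have $\sigma(\gamma)<\sigma(1)$.

The minimum of $\alpha$ is $\alpha(1)=e^{-1/e}=0.6922\ldots$, which accounts for the simulated value of 69.3% in [1]. By (c), the probability $p=1/n$ is no longer optimal when general sensors are allowed.

#### Analysis

*Proof of Thm. 4(a).* Let $r$ be the number of strong components that contain a cycle. Then $c\le r$, and $\Phi\le2^r$ by (3). For fixed $L$, at most $n/L$ components have $L$ or more nodes, and the expected number of cycles shorter than $L$ is bounded. Hence $r/n\to0$ in probability. By Thm. 1 and Prop. 3, it suffices to find the limits of $k/n$ and $(\log Z)/n$.

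Independent states are closed under taking subsets, so at least half of them omit any given node. Forbidding one more nonempty set therefore lowers $\log Z$ by at most one. It follows that changing one of the $n$ mutually independent sets $N(v)$ changes each of $k$ and $\log Z$ by at most one. By the bounded differences inequality, only their expectations need to be found. For $k$,

$$\mathbb Ek/n=\big(1-p(1-p)^{n-1}\big)^n\to\alpha(\gamma).$$

For $Z$ we use correlation decay, in the manner of [14], [15]. Let $H_i$ be the hypergraph on $[1,i]$ whose edges are the nonempty sets $N(v)\subseteq[1,i]$, $v\in[1,n]$. Let $Z_i$ count its independent sets, and let $p_i\le1/2$ be the fraction of them that contain $i$. Then $Z_{i-1}/Z_i=1-p_i$, so

$$\log Z=\sum_{i=1}^n-\log(1-p_i).\tag{8}$$

*Local structure.* Fix $\tau\in(0,1]$ and let $i=\lceil\tau n\rceil$. The expected number of edges of $H_i$ consisting of a given vertex and $j$ others is

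$$n\binom{i-1}{j}p^{j+1}(1-p)^{n-j-1}\to\lambda_j:=\gamma e^{-\gamma}\frac{(\gamma\tau)^j}{j!}.$$

Explore $H_i$ breadth first from $i$. After boundedly many steps, the unexposed sets $N(v)$ remain mutually independent, each conditioned on an event of probability $1-O(1/n)$. The probability that the next step meets a vertex twice is $O(1/n)$. By Poisson approximation, the exploration to any fixed depth converges in total variation to a random hypertree. In this tree each vertex independently has a Poisson$(\lambda_j)$ number of edges with $j$ children, for each $j\ge0$. This is the branching law in (7).

*Contraction on the tree.* Assign arbitrary values in $[0,1/2]$ to the vertices at depth $L$, and compute values towards the root by the recursion in (7). Let $I_L$ be the interval of root values obtainable in this way. These intervals are nested.

Consider a child with value $P'$ in an edge with $j$ children, and let $Q\le2^{1-j}$ be the product of the other $j-1$ values. The value $P$ of the parent satisfies

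$$\Big|\frac{\partial P}{\partial P'}\Big|=\frac{R}{(1+R)^2}\cdot\frac{Q}{1-P'Q}\le\frac1{2(2^j-1)} .$$

The last expression is at most $\frac23\,2^{-j}$ for $j\ge2$, and equals $\frac23\,2^{-1}+\frac16$ for $j=1$. The mean value theorem gives $\mathbb E|I_L|\le\rho\,\mathbb E|I_{L-1}|$, where

$$\rho:=\sum_{j\ge1}\frac{j\lambda_j}{2(2^j-1)}\le\frac{\gamma^2e^{-\gamma/2}}3+\frac{\gamma^2e^{-\gamma}}6\le\frac{16}{3e^2}+\frac{4}{6e^2}=\frac6{e^2}<1 .$$

Thus, for every $\gamma$, the intervals shrink almost surely to a point, and its law solves (7). Independent copies of any solution, placed at depth $L$, give a root value in $I_L$ with the same law. This proves uniqueness.

*Return to $H_i$.* Suppose that the exploration to depth $L+1$ is a tree. Condition a uniform independent set on its values at all vertices other than those of depth at most $L$. For a vertex of depth at most $L$, consider its occupation probability within its own subtree. Different child subtrees are independent, so these probabilities obey the recursion in (7), and they lie in $[0,1/2]$.

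Averaging over the conditioning gives $p_i\in I_L$. Letting first $n$ and then $L$ tend to infinity shows that $p_i\to P_{\gamma,\tau}$ in distribution. Bounded convergence in (8) now gives $\mathbb E\log Z/n\to\sigma(\gamma)$. ∎

*Proof of Thm. 4(b).* Suppose first that $np\to\gamma<\infty$, and write $\alpha=\alpha(\gamma)$. Given $|N(v)|=j\ge2$, the probability that $N(v)\subseteq K$ is $(1-jp(1-p)^{n-1})^{n-1}\to\alpha^j$. Taking expectations in (4) gives

$$\sigma(\gamma)\ge\underline\sigma(\gamma):=\alpha-e^{-\gamma}\sum_{j\ge2}w_j\frac{(\gamma\alpha)^j}{j!}.\tag{9}$$

The Appendix shows that $\underline\sigma(\gamma)>0.641$ for all $\gamma\ge0$.

If $np\to\infty$, apply (T3) to all nonempty sets $N(v)$. Since $w_j\le2^{1-j}$,

$$0\le\mathbb E(n-\log Z)\le2n(1-p/2)^n=o(n),$$

so $m_{\rm all}/n\to1$ in probability. Every subsequence of $np$ has a further subsequence converging in $[0,\infty]$, and the first assertion follows.

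For the second, let $p=\gamma/n$ and apply the upper bound in (T3) to the sets $N(v)\subseteq K$, $v\in\mathcal E$. The expected number of pairs sharing two or more nodes is $O(1)$. Counting the pairs that share one node gives

$$\frac{\mathbb E\Delta}{n}\to\frac{\alpha}{2}\Big(\sum_{j\ge1}\gamma e^{-\gamma}\frac{(\gamma\alpha)^j}{j!}2^{-j}\Big)^2=\frac{\alpha\eta^2}{2},\qquad \eta:=\gamma e^{-\gamma}(e^{\gamma\alpha/2}-1).$$

Therefore

$$\sigma(\gamma)\le\underline\sigma(\gamma)+\frac{\alpha\eta^2}{3\ln2}.\tag{10}$$

The Appendix shows that the right side is below $0.66$ at $\gamma=1.2$. ∎

*Proof of Thm. 4(c).* Let $\pi_j(\gamma):=e^{-\gamma}\gamma^j/j!$. For $1<\gamma\le2$, we have $\pi_j(\gamma)>\pi_j(1)$ exactly when $j\ge2$.

Independently for each $v$, couple its in-degrees under $p=1/n$ and $p=\gamma/n$ maximally. If they agree, use the same uniformly chosen in-neighbor set in both networks. Otherwise choose the two sets independently.

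Pass from the first network to the second by deleting the unmatched old sets and then adding the new ones. The expected number of nonempty sets deleted is $(\pi_1(1)-\pi_1(\gamma)+o(1))n$, and each deletion raises $\log Z$ by at most one.

Additions never raise $Z$. The expected number of added pairs that are disjoint from every other set of the second network is $\big(e^{-2\gamma}(\pi_2(\gamma)-\pi_2(1))+o(1)\big)n$. Each such pair multiplies $Z$ by $3/4$. Hence

$$\sigma(\gamma)-\sigma(1)\le\pi_1(1)-\pi_1(\gamma)-w_2e^{-2\gamma}\big(\pi_2(\gamma)-\pi_2(1)\big).$$

Since $\pi_1'(1)=0$ and $\pi_2'(1)>0$, the right side is negative for $\gamma$ slightly above $1$. ∎

## V. Extensions

Two changes to the model make the advantage over fixed node sensors unbounded.

### A. CBNs With Time-Varying Sensors

If $h$ may depend on $t$, the minimal number of sensors for a CBN is $\max\{1,\lceil\log Z\rceil\}$. It cannot be smaller, because a fiber must be separated at time zero.

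To attain it, use a map that is injective on fibers until every trajectory is periodic. Two trajectories with equal readings so far have not merged. Then read the $n$ coordinates one at a time, at intervals equal to a common period of all orbits.

For the identity map, one sensor now replaces $n$. Thm. 4, however, remains valid with this number in place of $m_{\rm all}$, since its conclusions about $m_{\rm all}$ were proved for $\log Z$.

### B. Networks With Nested Canalyzing Functions

For $n\ge2$, consider the monotone, nested canalyzing rules

$$F_{i+1}(x)=x_i\wedge\bigvee_{j\ne i}x_j,$$

with indices taken cyclically in $[1,n]$. States with at least two ones rotate, and all other states move to zero. Thus $m_{\rm node}=n$.

For each bit position, use the OR of those $x_i$ whose index $i$ has a one in that position. These sensors separate the only fiber that is not a singleton. The additional sensor $x_1$ separates the periodic states. Hence $\lceil\log(n+1)\rceil+1$ OR sensors suffice.

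## VI. Discussion

Node sensors are within a factor of $5/2$ of the best fixed sensors for every CBN. The extremal examples show where this factor comes from. The states that merge in one step can be encoded with up to a third fewer bits than node sensors use. Parity sensors can then be used a second time, after the transient, to read the closed rings. In a source-free CBN, monotonicity limits this reuse and lowers the factor to $2$.

Several questions remain. The optimal sensors in Thm. 1 are specified by truth tables, and we do not know how closely polynomial-size circuits can match them in general. We also do not know whether Thm. 2(b) holds when sources are allowed. Finally, it would be interesting to determine whether the advantage of general sensors stays bounded for monotone networks of bounded in-degree.

## Appendix: Numerical Bounds

Let $\psi(u):=e^u-1-u$. The sequence $2^jw_j$ is decreasing and $4w_2<5/3$. Hence (9) gives

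$$\underline\sigma\ge\alpha-\beta,\qquad \beta(\gamma):=\tfrac53e^{-\gamma}\psi\big(\gamma\alpha(\gamma)/2\big).$$

Since $\alpha\le1$, we also have $\beta\le\frac53\alpha^2e^{-\gamma}\psi(\gamma/2)$. We use below that $e^{-\gamma}\gamma^j$ increases on $[0,2]$ for every $j\ge2$.

*Case 1: $\gamma\le1$.* Here $\beta\le\frac53e^{-1}\psi(1/2)\alpha^2<0.1\alpha^2$. Since $\alpha\ge0.6922$, we get $\alpha-\beta>0.644$.

*Case 2: $1\le\gamma\le2$.* Both $\alpha$ and $\beta$ increase on this interval, and direct evaluation gives:

| $\gamma$ | 1 | 1.2 | 1.3 | 1.4 | 1.5 | 1.7 | 2 |
|---|---|---|---|---|---|---|---|
| $\alpha\ge$ | .6922 | .6966 | .7016 | .7080 | .7155 | .7330 | .7628 |
| $\beta\le$ | .0414 | .0507 | .0554 | .0600 | .0646 | .0736 | .0861 |

On each subinterval, $\alpha$ at the left endpoint minus $\beta$ at the right endpoint exceeds $0.641$.

*Case 3: $\gamma\ge2$.* At the maximum of $e^{-2u}\psi(u)$ over $u\ge0$ we have $e^u=1+2u$. The maximum therefore equals $u/(1+2u)^2\le1/8$. Thus $\beta\le5\alpha^2/24$, and $\alpha\ge0.7628$ gives $\alpha-\beta>0.641$.

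Finally, take $\gamma=1.2$. Then $\alpha<0.6967$, the terms $j=2,3,4$ in (9) subtract more than $0.0499$, and $\alpha\eta^2/(3\ln2)<0.0118$. By (10), $\sigma(1.2)<0.6586$.
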